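# Failure of Emergent Layer-wise Equivariance and its Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks trained on flip-symmetric data often learn their filters in mirror pairs. Bökman and Kahl (2023) conjectured that this is a general law: most solutions found by stochastic gradient descent (SGD) are close to group convolutional networks (GCNNs). We disprove the conjecture. On a flip-symmetric detection task, SGD with weight decay trains a two-hidden-layer ReLU network to perfect accuracy, yet the network ends up, permanently, far from every GCNN. This happens with high probability at every sufficiently large width. The obstruction extends to the loss landscape: with two or more hidden layers, any width, and any object without a symmetric patch, no nonzero local minimum is a GCNN. The depth threshold is sharp, since with one hidden layer the same training stays close to a GCNN at all times.

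## 1 Introduction

A symmetry of the data can be built into every layer of a network (Cohen & Welling, 2016), or taught to an unconstrained network by augmentation. Experiments suggest that the two routes end in nearly the same place. Trained networks carry group actions on their hidden features and contain transformed copies of their own filters (Lenc & Vedaldi, 2015; Olah et al., 2020). Bökman & Kahl (2023, Conjecture 3.2) conjectured that, on image data with a flip-invariant distribution, most SGD solutions of a convolutional network (CNN) are close to GCNNs.

We test the conjecture under favorable conditions: the symmetry is exact, the task is learned perfectly, and the width $m$ is arbitrarily large. For the trained weights $\theta$ and their mirror copy $\bar\theta$, we ask whether, as $m\to\infty$,

$$
\inf_{\theta'\in\mathrm{GCNNs}}\frac{\|\theta-\theta'\|}{\|\theta\|}\to0,
\qquad\text{or at least}\qquad
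\mathrm{Acc}(\theta)-\max_{\Pi}\mathrm{Acc}\Big(\frac{\theta+\Pi\bar\theta}{2}\Big)\to0 .
$$

Here $\Pi$ ranges over channel permutations. The second quantity, divided by $\mathrm{Acc}(\theta)$, is the *GCNN barrier* by which Bökman and Kahl measure closeness. We show that both limits fail.

**Mirror responses and local minima.** A GCNN responds equally strongly to a patch and to its mirror image. For detection tasks with at least two hidden layers, we prove that all first-layer filters of a nonzero local minimum are multiples of one patch. We also prove a gap between the objective values of CNNs and GCNNs. The gap is independent of the width and survives small noise in the data.

**Failure under SGD.** Landscape results leave open that training stays near a symmetric saddle, and a wide initialization is symmetric up to vanishing fluctuations. We therefore follow discrete SGD from initialization through all later times. It amplifies an initial imbalance of order $m^{-1/2}$ until only one of two mirror filters remains. The resulting GCNN barrier is $1/2$.

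**Emergence with one hidden layer.** On the same task, networks with one hidden layer satisfy the first limit uniformly in time.

To our knowledge, this is the first counterexample to the conjecture.

## 2 Related Works

**The conjecture.** Bökman & Kahl (2023) derive their conjecture from the permutation conjecture of Entezari et al. (2022). Theirs is the weaker statement, as it compares a network only with its own mirror copy. They also observe that when mirrored features always occur together, a *small* network can save capacity by detecting only one of them. Our tasks use this co-occurrence idea. What we add is that training selects such a solution even when capacity is unlimited.

**From equivariant functions to equivariant layers.** Agrawal & Ostrowski (2022) treat shallow invariant ReLU networks. Shahverdi et al. (2026) prove that identifiable equivariant networks are layer-wise equivariant. These results assume equivariance on the whole input space, which training need not deliver.

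**Training with augmentation.** Equivariance provably emerges for ensemble averages (Gerken & Kessel, 2024; Nordenfors & Flinth, 2024) and in the mean-field limit of shallow models (Maass & Fontbona, 2024). The closest negative result is that of Nordenfors et al. (2023): for a fixed hidden representation, equivariant stationary points may be unstable under augmented training. We determine where training goes, and we exclude all hidden permutation representations at once.

**Theoretical analysis.** Competition between redundant features appears in Allen-Zhu & Li (2023) and Saxe et al. (2022), and the low-rank bias of deep ReLU networks in Timor et al. (2023). We use three familiar devices, each proved below in the form needed: absorbing weight decay into a rescaling (Li & Arora, 2020), balancedness of layers (Du et al., 2018), and monotonicity of a normalized margin (Lyu & Li, 2020).

## 3 Problem Settings

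**Convolutional networks (CNNs).** Let $Q(x)\subset\mathbb R^d$ be the set of patches that the first layer reads from an image $x$. Flipping $x$ replaces $Q(x)$ by $JQ(x)$, where $J$ is a permutation matrix with $J^2=I$. With $\sigma=\mathrm{ReLU}$, a CNN with $L$ hidden layers of width $m$ computes

$$
\phi_1(q)=\sigma(Wq),\qquad \phi_l(q)=\sigma(V_l\phi_{l-1}(q)),\qquad
f(x)=\sum_{j=1}^m a_j\max_{q\in Q(x)}\phi_L(q)_j+c .
$$

Thus one convolution is followed by $1\times1$ convolutions, global max pooling, and a linear head. We write $\theta=(W,V_2,\dots,V_L,a)$. Norms are Euclidean or Frobenius unless marked otherwise.

**Group convolutional networks (GCNNs).** The mirror copy $\bar\theta$ replaces $W$ by $WJ$. A CNN is a GCNN if there are permutation matrices $P_l$ with

$$WJ=P_1W,\qquad V_lP_{l-1}=P_lV_l,\qquad a=P_La .$$

**Detection tasks.** An *object* is a finite nonempty set $\mathcal P=J\mathcal P$ of nonzero patches. Half of the images are positive and satisfy $Q(x)\setminus\{0\}=\mathcal P$, with any flip-invariant distribution of patch positions. The other half are blank and negative. With $\ell(y)=\log(1+e^{-y})$, the regularized objective is

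$$
\mathcal L(\theta,c)=\tfrac12\ell(F(\theta)+c)+\tfrac12\ell(-c)+\tfrac\lambda2(\|\theta\|^2+c^2),
\qquad F(\theta)=\sum_ja_j\max_{q\in\mathcal P}\phi_L(q)_j .
$$

Every CNN gives equal outputs on such an image and its flip. Flip augmentation and invariance penalties on the data therefore change nothing.

**Training.** The hidden layers have He initialization: independent $N(0,2/d)$ entries in $W$ and $N(0,2/m)$ entries in each $V_l$. The head $(a,c)$ starts at zero. All parameters are trained by SGD with constant step size $\eta$ and weight decay $\lambda$. Each epoch splits a balanced training set into $B$ equal batches, in any order. As in backpropagation, $\sigma'(0)=0$ and pooling passes the gradient to one maximizer.

## 4 Mirror Responses and Local Minima

### 4.1 GCNNs Imply Equal Mirror Responses

The filters of a GCNN are closed under the flip. Chen et al. (2025) use this closure to bound the width of shallow layer-wise equivariant networks from below. We need a version for norms.

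**Lemma 4.1.** *For every GCNN and every $q$,*

$$\|\sigma(Wq)\|^2=\|\sigma(WJq)\|^2\le\tfrac12\big(\|q\|^2+\sigma(q\cdot Jq)\big)\|W\|^2 .$$

*Proof.* The equality follows from $WJ=P_1W$. For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2\le1$, we have $\|\alpha q+\beta Jq\|^2\le\|q\|^2+\sigma(q\cdot Jq)$. For a row $w$ of $W$, maximizing $w\cdot(\alpha q+\beta Jq)$ over such $\alpha,\beta$ gives

$$\sigma(w\cdot q)^2+\sigma(w\cdot Jq)^2\le(\|q\|^2+\sigma(q\cdot Jq))\|w\|^2.$$

Sum over the rows. ∎

**Theorem 4.2.** *Let $L\ge2$, and suppose that no patch of maximal norm in $\mathcal P$ is fixed by $J$. For every small enough $\lambda>0$ there are $\nu,\delta>0$, independent of $m$, such that*

$$\inf_{\mathrm{GCNNs}}\mathcal L\ \ge\ \inf_{\mathrm{CNNs}}\mathcal L+\delta .$$

*This remains true after every patch of every image is perturbed by at most $\nu$ in norm.*

*Proof.* Put $r=\max_{\mathcal P}\|q\|$ and $r_*^2=\max_{\mathcal P}\frac12(\|q\|^2+\sigma(q\cdot Jq))$, so that $0<r_*<r$. Define $s$ by $\|\theta\|^2=(L+1)s^2$. Since $L\ge2$, Cauchy–Schwarz gives

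$$F\le\|a\|\,\|V_L\|\cdots\|V_2\|\max_{q\in\mathcal P}\|\sigma(Wq)\| .$$

By Lemma 4.1 and AM–GM, GCNNs satisfy $F\le r_*s^{L+1}$. A single chain of neurons attains $F=rs^{L+1}$. Let

$$\Phi^*(y)=\min_{s\ge0,\,c}\ \tfrac12\ell(ys^{L+1}+c)+\tfrac12\ell(-c)+\tfrac\lambda2\big((L+1)s^2+c^2\big).$$

For small $\lambda$ we have $\Phi^*(r_*)<\log2$, so its minimizer has $s>0$. Hence $\Phi^*(r)<\Phi^*(r_*)$. Let $\delta$ be half the difference.

Only parameters with $\|\theta\|^2\le2\log2/\lambda$ matter for either infimum. For these, the perturbation changes $\mathcal L$ by at most $\nu\|\theta\|^{L+1}$, which is at most $\delta/2$ for small $\nu$. ∎

### 4.2 Local Minima Imply a Single Filter

**Theorem 4.3.** *Let $L\ge2$ and let the width be arbitrary. At every local minimum of $\mathcal L$ with $\theta\ne0$, we have $W=uq^\top$ for some $q\in\mathcal P$ and some nonzero $u\ge0$. In particular, if $J$ fixes no patch of $\mathcal P$, then no such local minimum is a GCNN.*

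*Proof.* We have $F>0$, since otherwise shrinking $\theta$ lowers $\mathcal L$. Moreover, $\theta$ locally maximizes $F$ when the norm of each layer is held fixed. By homogeneity we may take these norms to be $1$. We repeatedly use one fact: if a linear function of a single layer bounds $F$ from below, with equality at $\theta$, then that layer equals the normalized coefficient vector of the function.

Applied to $a$, this gives $a\ge0$. For each $j$ with $a_j>0$, fix a maximizing patch $q_j$. Suppose that $V_L,\dots,V_{l+1}\ge0$. Freezing the $q_j$ and the activation patterns of layer $l$ gives a lower bound that is linear in $V_l$, with nonnegative coefficients. By downward induction, all $V_l\ge0$.

Next, optimize the lower bound $\sum_ja_j(V_L\phi_{L-1}(q_j))_j$ over $V_L$. The optimizer is continuous in the other layers, so these locally maximize

$$\sum_{j,i}a_j^2\,K_{ji}\,\|r_i\|^2,\qquad K_{ji}=\sigma\big(\hat r_i\cdot\phi_{L-2}(q_j)\big)^2 .$$

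Here $r_i$ are the nonzero rows of layer $L-1$, $\hat r_i=r_i/\|r_i\|$, and $\phi_0(q)=q$.

This expression is bilinear in the positive probability vectors $(a_j^2)$ and $(\|r_i\|^2)$. At a local maximum, all weighted row and column averages of $K$ are equal, and $x^\top Ky=0$ for all zero-sum vectors $x,y$. Hence all entries of $K$ equal one positive number. Stationarity in $\hat r_i$ now gives $\hat r_i\propto\sum_ja_j^2\phi_{L-2}(q_j)$ with a positive factor, so all $\hat r_i$ coincide.

Consequently, one patch $q$ maximizes all channels of $\phi_L$ simultaneously. Let $D$ be its diagonal first-layer activation pattern. The lower bound $a^\top V_L\cdots V_2DWq$ is linear in $W$ and yields $W=uq^\top$ with $u\ge0$. Finally, $WJ=P_1W$ would force $Jq=q$. ∎

For example, take $3\times3$ filters with stride one, and a mirror-symmetric rectangular picture of even width on a black background. For almost all pixel values, the left and right columns of each nonzero patch differ. The picture is symmetric, but no nonzero local minimum is a GCNN.

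## 5 Failure of Emergent Equivariance under SGD

**Example 5.1.** Let $\mathcal P=\{p,-p\}$, where $\|p\|=1$ and $Jp=-p$. For instance, take non-overlapping windows of two pixels and $p=(1,-1)/\sqrt2$. A positive image then contains both falling and rising edges, in arbitrary numbers and positions.

For $L=2$, call a network *one-sided with sign $\tau\in\{\pm1\}$* if

$$(W,V_2,a)=(\tau\,up^\top,\ vu^\top,\ v)\quad\text{for unit vectors }u,v\ge0 .$$

Write $s_t=\|\theta_t\|/\sqrt3$ and $\Lambda=\log(1/\lambda)$. Let $\tau$ be the sign that maximizes $\|\sigma(\tau W_0p)\|$ at initialization.

**Theorem 5.2.** *Consider Example 5.1 with $L=2$. There is an absolute constant $\lambda_0>0$ with the following property. Fix $0<\lambda\le\lambda_0$, $\delta>0$, $d$ and $B$. Let $m$ be sufficiently large and $0<\eta\le\lambda/(10m)$. With probability at least $1-\delta$ over the initialization, for all batch orders and all $t\ge3\log m/(\eta\lambda)$:*

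1. *$\theta_t/s_t$ is within distance $\delta$ of a one-sided network with sign $\tau$;*
2. *$|s_t^3-2\Lambda|\le\Lambda/20$ and $|c_t+\Lambda|\le\Lambda/20$.*

The proof is in Appendix B. The theorem refutes both limits in the introduction.

**Corollary 5.3.** *If $\delta$ is below an absolute constant, then on this event and at all these times:*

1. *The network has accuracy $1$ and logistic loss at most $\lambda^{0.8}$.*
2. *The first layer $W'$ of any GCNN satisfies $\|W_t-W'\|\ge0.7\|W_t\|\ge0.4\|\theta_t\|$.*
3. *For every channel permutation, the midpoint of the network and its permuted mirror copy has accuracy $1/2$ and logistic loss at least $0.15\Lambda$.*

*Proof.* Cauchy–Schwarz gives $\|\nabla F\|\le\|\theta\|^2$, so $F$ is Lipschitz on bounded sets, uniformly in $m$. Thus $F(\theta_t)=(1+O(\delta))s_t^3$, and both classes have margin at least $0.8\Lambda$. This proves item 1.

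Put $w=W_tp$ and $w'=W'p$. Lemma 4.1 gives $\|\sigma(w')\|=\|\sigma(-w')\|$, so

$$\|w-w'\|^2\ge\sum_\pm\|\sigma(\pm w)-\sigma(\pm w')\|^2\ge\tfrac12\big(\|\sigma(w)\|-\|\sigma(-w)\|\big)^2=\big(\tfrac12+O(\delta)\big)s_t^2 .$$

This proves item 2.

For item 3, consider the midpoint of $(up^\top,vu^\top,v)$ and $(-\tilde up^\top,\tilde v\tilde u^\top,\tilde v)$. Its first-layer responses are $y=\frac12\sigma(\pm(u-\tilde u))$, and

$$(u+\tilde u)\cdot y=\tfrac12\sum_i\sigma(\pm(u_i^2-\tilde u_i^2))\le\tfrac12.$$

The $j$-th pooled feature is therefore at most $\frac14\max(v_j,\tilde v_j)$. Hence

$$F\le\tfrac18\sum_j(v_j+\tilde v_j)\max(v_j,\tilde v_j)\le\frac{1+\sqrt2}{16}\sum_j(v_j^2+\tilde v_j^2)<0.302 .$$

On positive images, the actual midpoint thus has logit at most $0.31s_t^3+c_t\le-0.3\Lambda$. On blank images its logit is $c_t<0$. ∎

By homogeneity, SGD with weight decay is a rescaled gradient ascent on $F$. The main work is the following lemma, proved in Appendix A.

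**Lemma 5.4.** *Let $\theta^0=\theta_0/\sqrt{m/d}$. With probability $1-o(1)$, the following holds uniformly over all sequences $\theta^{t+1}=\theta^t+\gamma_t\nabla F(\theta^t)$ with $0\le\gamma_t\|\theta^t\|\le m^{-1/2}$.*

1. *Whenever $\|\theta^t\|\ge m^{4/3}$, the network $\sqrt3\,\theta^t/\|\theta^t\|$ is within $o(1)$ of a one-sided network with sign $\tau$.*
2. *There are numbers $Z_t$ with $Z_0=\Omega(1/m)$ such that*

$$0\le F(\theta^t)\le3Z_t,\qquad Z_t\le2\|\theta^t\|^3,\qquad Z_{t+1}\ge Z_t(1+\gamma_tZ_t^{1/3}).$$

The second-layer units split into two pathways, one for $p$ and one for $-p$. Their growth rates differ by order $m^{-1/2}$, which is also the order of the error terms. However, the rate difference accumulates over an initial phase of length $\Theta(\log m)$, while the errors stay bounded. The resulting lead is never lost.

## 6 Emergence with One Hidden Layer

The second hidden layer is necessary for this failure.

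**Theorem 6.1.** *Consider Example 5.1 with $L=1$ and $\eta\lambda<1$. With probability $1-o(1)$, for all batch orders and all $t\ge0$, the network $\theta_t$ is within $o(1)\|\theta_t\|$ of a GCNN.*

*Proof.* Now $F=\sum_ja_j|w_j\cdot p|$. Put $\rho=1-\eta\lambda$. By induction, a neuron with initial filter $w$ has filter and head weight

$$\Psi_t(w)=\big(\rho^t(I-pp^\top)w+A_t(w\cdot p)p,\ \ C_t|w\cdot p|\big),$$

where $A_t\ge\rho^t$ and $C_t\ge0$ are common to all neurons. This map sends mirror filters to mirror filters with equal head weights. It is $M_t$-Lipschitz for $M_t=(A_t^2+C_t^2)^{1/2}$. With high probability,

$$\|\theta_t\|\ge M_t\|W_0p\|=\Omega(M_t\sqrt m).$$

Consider the first $\lfloor m/2\rfloor$ initial filters and the mirror images of the next $\lfloor m/2\rfloor$. Both empirical measures converge to the same Gaussian in the 2-Wasserstein distance. Match the two groups optimally, and set a leftover filter to zero. This moves $W_0$ by $o(\sqrt m)$ to a matrix whose nonzero rows form exact mirror pairs. Applying $\Psi_t$ to its rows gives the required GCNN. ∎

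## 7 Conclusions

Symmetric data, unlimited width and long training do not make a CNN layer-wise equivariant. On the task above, equivariance emerges with one hidden layer and is permanently lost with two.

The SGD theorem concerns a specific noiseless task, max pooling and a zero-initialized head. The barrier is measured without renormalizing the merged network. For general objects, greater depth and noisy data, our results concern the loss landscape only. They are consistent with the experiments of Bökman and Kahl on natural images, but show that the flip symmetry of the data alone cannot explain those experiments.

## References

- Agrawal, D., Ostrowski, J. (2022). A classification of G-invariant shallow neural networks. *NeurIPS*.
- Allen-Zhu, Z., Li, Y. (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*.
- Bökman, G., Kahl, F. (2023). Investigating how ReLU-networks encode symmetries. *NeurIPS*.
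- Chen, Y., Qin, T., Tian, X., He, F., Tao, D. (2025). Drawback of enforcing equivariance and its compensation via the lens of expressive power. arXiv:2512.09673.
- Cohen, T., Welling, M. (2016). Group equivariant convolutional networks. *ICML*.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.
- Entezari, R., Sedghi, H., Saukh, O., Neyshabur, B. (2022). The role of permutation invariance in linear mode connectivity of neural networks. *ICLR*.
- Gerken, J., Kessel, P. (2024). Emergent equivariance in deep ensembles. *ICML*.
- Lenc, K., Vedaldi, A. (2015). Understanding image representations by measuring their equivariance and equivalence. *CVPR*.
- Li, Z., Arora, S. (2020). An exponential learning rate schedule for deep learning. *ICLR*.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
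- Maass, J., Fontbona, J. (2024). Symmetries in overparametrized neural networks: a mean-field view. *NeurIPS*.
- Nordenfors, O., Flinth, A. (2024). Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452.
- Nordenfors, O., Ohlsson, F., Flinth, A. (2023). Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.
- Olah, C., et al. (2020). Naturally occurring equivariance in neural networks. *Distill*.
- Saxe, A., Sodhani, S., Lewallen, S. (2022). The neural race reduction: dynamics of abstraction in gated networks. *ICML*.
- Shahverdi, V., Marchetti, G. L., Bökman, G., Kohn, K. (2026). Identifiable equivariant networks are layerwise equivariant. *ICML*.
- Timor, N., Vardi, G., Shamir, O. (2023). Implicit regularization towards rank minimization in ReLU networks. *ALT*.

## A Proof of Lemma 5.4

Put $\varepsilon=m^{-1/2}$ and $\kappa=(\log m)^{1/5}$. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$. A prime denotes the next iterate, and $\Delta$ denotes a one-step increment. Replacing $p$ by $-p$ if necessary, assume $\tau=1$.

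Let $w=Wp$, $h_1=\sigma(w)$ and $h_2=\sigma(-w)$. Let $v_j$ be the rows of $V=V_2$, and put $z_j=\max(0,v_j\cdot h_1,v_j\cdot h_2)$. Let $I_k$ be the set of units with $z_j>0$ whose pooling selects $h_k$, and put $g_k=\sum_{j\in I_k}a_jv_j$. The updates are

$$a_j'=a_j+\gamma z_j,\qquad v_j'=v_j+\gamma a_jh_k\ \ (j\in I_k),\qquad w'=w+\gamma(\mathbf 1_{w>0}\,g_1-\mathbf 1_{w<0}\,g_2),$$

with $\Delta W=(\Delta w)p^\top$. Hence $a\ge0$ and $D_j:=v_j-v_j^0\ge0$ at all times.

**Initialization.** Let $N_k=\|h_k^0\|$, $u_k=h_k^0/N_k$ and $\beta_{jk}=v_j^0\cdot u_k$. Since $u_1\perp u_2$, the $\beta_{jk}$ are independent $N(0,2d\varepsilon^4)$ variables given $W^0$. For $\{k,l\}=\{1,2\}$, define

$$G_k=\{j:\ N_k\beta_{jk}>N_l\beta_{jl},\ \ \beta_{jk}\ge\varepsilon^{11/4}\},$$

and write $\beta_j=\beta_{jk}$ for $j\in G_k$. The other units are called *bad*. Almost surely they satisfy $\beta_{j1},\beta_{j2}\le2\varepsilon^{11/4}$.

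By the central limit theorem, $N_k=1+O_P(\varepsilon)$, and $(N_1-N_2)/\varepsilon$ converges in law to the absolute value of a nondegenerate Gaussian. Given $W^0$, each sum $\Sigma_k=\sum_{j\in G_k}\beta_j^2$ has mean $\asymp\varepsilon^2$ and variance $O(\varepsilon^6)$. The ratio of the two means is $1+O(N_1-N_2)$. Together with the standard operator norm bound for Gaussian matrices, this gives, with probability $1-o(1)$,

$$N_1-N_2\ge\varepsilon/\kappa,\qquad |N_k-1|\le\kappa\varepsilon,\qquad \Sigma_k\asymp\varepsilon^2,\qquad |\log(\Sigma_1/\Sigma_2)|\le\kappa\varepsilon,$$

as well as $\|V^0\|_{\rm op}\lesssim\varepsilon$ and $\|\theta^0\|\lesssim1$. The rest of the proof is deterministic.

**The induction.** Define scalars $n_k$ and $\xi_j$ (for $j\in G_k$) and a vector $\omega\in\mathbb R^m$. They start at $n_k=N_k$, $\xi_j=0$, $\omega=0$, and evolve by

$$\Delta\xi_j=\gamma n_ka_j,\qquad \Delta n_k=\gamma\sum_{j\in G_k}a_j\xi_j,\qquad \Delta\omega=\gamma\,\frac{|e_1|+|e_2|}{\min(n_1,n_2)},$$

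where absolute values are entrywise and

$$e_k=\sum_{j\in I_k}a_jv_j^0+\sum_{j\in I_k\setminus G_k}a_jD_j .$$

With $a^k=(a_j)_{j\in G_k}$ and $b^k=(\beta_j+\xi_j)_{j\in G_k}$, put

$$Y_k=\tfrac12\|a^k+b^k\|,\quad X_k=\tfrac12\|a^k-b^k\|,\quad \bar n_k=(N_k^2+Y_k^2)^{1/2},\quad r=\log(Y_1/Y_2).$$

Abbreviate $Y=Y_1$ and $n=n_1$. The quantities $Y_k,n_k,\omega$ are nondecreasing, and $Y_k\gtrsim\varepsilon$.

Let $t_*\le\infty$ be the first time at which $r\ge\log2$. We claim that for $t\le t_*$:

- **(H1)** $G_k\subset I_k$, and $z_j/(n_k(\beta_j+\xi_j))\in[1-\varepsilon^{1/5},1+\varepsilon^{1/5}]$ for $j\in G_k$.
- **(H2)** $\|\omega\|\le\kappa\varepsilon\min(1,Y)$.
- **(H3)** $|n_k-\bar n_k|\le\kappa^2\varepsilon Y$.
- **(H4)** $-\kappa\varepsilon\le r\le1$ and $Y\le m^2$.

These hold at time $0$. Assume that they hold before time $t\le t_*$. At those times,

$$Y_2\asymp Y,\qquad n_k\asymp1+Y,\qquad n_2\le(1+O(\kappa^2\varepsilon))\,n.$$

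**Step 1: directions.** Through time $t$ we have, entrywise,

$$|h_k-n_ku_k|\le n_k\omega,\qquad |D_j-\xi_ju_k|\le\xi_j\omega\quad(j\in G_k).\tag{1}$$

The second bound follows by summing the first over earlier times. For the first, the identity $g_k=\sum_{j\in G_k}a_jD_j+e_k$ gives

$$|\gamma g_k-(\Delta n_k)u_k|\le(\Delta n_k)\omega+\gamma|e_k|,\qquad g_k\ge-|e_k|.$$

If $h_{k,i}>0$, then $h_{k,i}'=\sigma(h_{k,i}+\gamma g_{k,i})$. The bound propagates because $\sigma$ does not increase the distance to $n_k'u_{k,i}\ge0$. If $h_{k,i}=0$, then $u_{k,i}\le\omega_i$ and $0\le h'_{k,i}\le\gamma|e_{3-k,i}|$, so it propagates again.

In particular, $n_k\lesssim\|\theta\|$, and so $\gamma n_k\lesssim\varepsilon$ before time $t$. Write $h_l=n_l(u_l+\zeta_l)$, where $\|\zeta_l\|\le\|\omega\|$. Whenever $\|\omega\|\le1$, (1) gives, for $j\in G_k$ and $l\in\{1,2\}$,

$$v_j\cdot h_l=n_l\big(\beta_{jl}+\xi_j\mathbf 1_{l=k}+v_j^0\cdot\zeta_l+O(\xi_j\|\omega\|)\big).\tag{2}$$

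**Step 2: proof of (H3).** By (2) and the operator norm bound, $(z_j)_{j\in G_k}=n_k(b^k+O(\|\omega\|Y))$ in norm. Since $\Delta b^k=\gamma n_ka^k$,

$$Y_k'=Y_k\big(1+\gamma n_k(1+O(\|\omega\|))\big),\qquad X_k'\le(1-\gamma n_k)X_k+O(\gamma n_k\|\omega\|Y).\tag{3}$$

Thus $\Delta Y\asymp\gamma nY$ and $X_k\lesssim\varepsilon+\kappa\varepsilon Y$. It follows that

$$\Delta n_k=\gamma\Big(Y_k^2-X_k^2-\sum_{j\in G_k}a_j\beta_j\Big)=\gamma\big(Y_k^2+O(\varepsilon nY)\big).$$

The leading terms of $\Delta(n_k^2)$ and $\Delta(Y_k^2)$ agree, so

$$|\Delta(n_k^2-Y_k^2)|\lesssim\kappa\varepsilon\gamma n^2Y\lesssim\kappa\varepsilon(1+Y)\Delta Y.$$

Summing gives $|n_k^2-\bar n_k^2|\lesssim\kappa\varepsilon Y(1+Y)$ at time $t$, which implies (H3).

**Step 3: proof of (H4).** By (3), (H2) and (H3),

$$\Delta r=(1+O(\varepsilon))\,\gamma\big(\bar n_1-\bar n_2+O(\kappa^2\varepsilon Y)\big).\tag{4}$$

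There are three successive stages.

- *While $Y_2\le\varepsilon^{2/3}$.* The bracket in (4) is $N_1-N_2+O(\varepsilon^{4/3})\ge\varepsilon/(2\kappa)$, so $r$ does not decrease. By (3), completing this stage requires $\sum\gamma\gtrsim\log m$. At its end, $r\gtrsim\kappa^4\varepsilon$.
- *While $\varepsilon^{2/3}<Y_2\le1$.* We have $\bar n_1\ge\bar n_2$ as long as $r\ge0$. The total decrease of $r$ is $O(\kappa^2\varepsilon\sum\gamma Y)=O(\kappa^2\varepsilon)$. Hence $r\ge\kappa^3\varepsilon$ throughout.
- *While $Y_2>1$.* Convexity gives $\bar n_1-\bar n_2\ge(Y_2/\bar n_2)(Y_1-Y_2)\ge(\frac12-o(1))\,r\bar n_2$. This dominates the error in (4), so $\Delta\log r\ge0.4\,\Delta\log Y_2$.

Since $t\le t_*$, we have $r\le\log2+O(\varepsilon)$. The last stage therefore forces $Y\lesssim\varepsilon^{-5/2}=m^{5/4}$. This proves (H4).

Equation (4) also gives $|\Delta r|\lesssim\kappa^2\varepsilon\,\Delta\log Y+|r|\,\Delta\log(1+Y)$. By Gronwall's inequality, $|r|\lesssim\kappa^2\varepsilon(\log m)(1+Y)^{O(1)}$. Thus, if $t_*$ is finite,

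$$m^{\Omega(1)}\le Y(t_*)\lesssim m^{5/4}.\tag{5}$$

**Step 4: proof of (H2).** Let $S_k$ be the sum of $\gamma n_k$ over earlier times, and put $S=S_1$. By (3), $S_k\lesssim\log m$ and $Y_k\asymp\varepsilon e^{S_k}$. Hence $|S_1-S_2|\lesssim1$. Since also $S_1\asymp S_2$, we get $\sinh S_2\asymp\sinh S$.

For $j\in G_k$, (H1) places $a_j$ between the two values of

$$\tfrac12\beta_j\Big(\prod(1+x)-\prod(1-x)\Big),\qquad x=(1\pm\varepsilon^{1/5})\gamma n_k,$$

where the products run over earlier times. Indeed, these solve the monotone recursion $\Delta a=xb$, $\Delta b=xa$ started at $(0,\beta_j)$. Hence

$$a_j\asymp\beta_j\sinh S\qquad(j\in G_1\cup G_2).\tag{6}$$

For a bad unit, put $M_j=a_j+\|D_j\|$. We have $\|v_j^0\|\|\omega\|\lesssim\kappa\varepsilon^3e^S$, so (1) gives

$$\Delta M_j\le(1+O(\kappa^2\varepsilon))\,\gamma n\big(M_j+O(\varepsilon^{11/4}e^S)\big).$$

Gronwall's inequality yields $M_j\lesssim\varepsilon^{11/4}Se^S\lesssim\varepsilon^{8/3}\sinh S$. There are at most $\varepsilon^{-2}$ bad units, so their head weights have total norm $O(\varepsilon^{2/3}Y)$. Moreover,

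$$\|a\|\lesssim\varepsilon\sinh S,\qquad \|e_k\|\lesssim(\varepsilon^2+\varepsilon^{7/3}Y)\sinh S\lesssim\varepsilon Y+\varepsilon^{4/3}Y^2 .\tag{7}$$

Using $\gamma\asymp\Delta Y/(nY)$ and $Y\le m^2$, we obtain at time $t$

$$\|\omega\|\lesssim\sum\Big(\frac{\varepsilon}{(1+Y)^2}+\frac{\varepsilon^{4/3}}{1+Y}\Big)\Delta Y\lesssim\varepsilon\min(1,Y).$$

This proves (H2).

**Step 5: proof of (H1).** Let $T$ be the sum of $\gamma n\sinh S$ over times before $t$. For $j\in G_k$ and $l\ne k$, (6) and (7) give

$$\xi_j\gtrsim\beta_jT\ge\varepsilon^{11/4}T,\qquad \|\omega\|\lesssim\varepsilon^2T,\qquad 0\le n_l-N_l\lesssim\varepsilon T .$$

Both error terms inside the bracket in (2) are therefore $O(\varepsilon^{1/4}\xi_j)$. Also,

$$n_l\beta_{jl}<N_k\beta_j+O(\varepsilon T\beta_j)\le n_k\beta_j+O(\varepsilon\xi_j).$$

Consequently,

$$v_j\cdot h_k=n_k\big(\beta_j+\xi_j+O(\varepsilon^{1/4}\xi_j)\big),\qquad v_j\cdot h_l<n_k\big(\beta_j+O(\varepsilon^{1/4}\xi_j)\big).$$

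This proves (H1) and closes the induction.

Up to time $t_*$, we have $\|\theta\|\lesssim1+Y\lesssim m^{5/4}$. Item 1 of the lemma therefore concerns only later times, and in Steps 6 and 7 we assume $t_*<\infty$.

**Step 6: balancedness.** Put $H=\|w\|^2$ and $\psi=F/H^{3/2}$. In one step, each of $\|a\|^2$, $\|V\|^2$, $\|W\|^2$ and $H$ increases by $2\gamma F$ plus a number in $[0,\gamma^2\|\nabla F\|^2]$.

Before $t_*$, we have $\|a\|,\|V\|_{\rm op}\lesssim Y$. Hence $\|\nabla F\|\lesssim nY$ and $\sum\gamma^2\|\nabla F\|^2\lesssim\varepsilon Y^2$. By (5), at time $t_*$,

$$\|a\|^2,\ \|V\|^2,\ \|W\|^2=(1+o(1))H .\tag{8}$$

At that time $\|h_k\|=(1+o(1))Y_k$, $F=(1+o(1))(Y_1^3+Y_2^3)$ and $Y_1/Y_2=2+o(1)$. Therefore $\psi=9/5^{3/2}+o(1)>0.8$.

Afterwards, (8) persists as long as $\psi\ge3/4$, because then $\gamma^2\|\nabla F\|^2\le\varepsilon\gamma\|\theta\|^3\lesssim\varepsilon\Delta H$.

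**Step 7: the leading pathway takes over.** Suppose that $\psi\ge3/4$, and put $F_k=g_k\cdot h_k\ge0$. Freezing the sets $I_k$ bounds $F'$ from below by a trilinear form in $a'$, $V'$ and $(h_1',h_2')$. Thus

$$\Delta F\ge\sum_k\Big(\gamma\sum_{j\in I_k}(z_j^2+a_j^2\|h_k\|^2)+g_k\cdot\Delta h_k\Big)-O(\varepsilon\gamma H^2).$$

By AM–GM, the sum over $I_k$ is at least $2\|h_k\|F_k$.

On the support of $h_k$, the increment $\Delta h_k$ equals $d_k=\max(\gamma g_k,-h_k)$, entrywise. Extending $d_k$ by zero,

$$\gamma g_k\cdot d_k\ge\|d_k\|^2\ge(h_k\cdot d_k)^2/\|h_k\|^2\ge\gamma^2F_k^2/\|h_k\|^2 .$$

Quotients are read as $0$ if $h_k=0$. Off the support, $0\le\Delta h_k\le\gamma\sigma(-g_{3-k})$. Since $D_j\ge0$, we have $\|\sigma(-g_l)\|\le\|V^0\|_{\rm op}\|a\|$ for both $l$. These coordinates therefore contribute at least $-O(\gamma\varepsilon^2H)$ to $g_k\cdot\Delta h_k$.

Set $x_k=\|h_k\|/\sqrt H$ and $\mu_k=F_k/(H\|h_k\|)$. Then

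$$\sum_kx_k^2=1,\qquad \psi=\sum_k\mu_kx_k,\qquad \sum_k\mu_k\le\|a\|\|V\|/H=1+o(1).$$

Combining the bounds above with $\Delta H=2\gamma H^{3/2}(\psi+O(\varepsilon))$ gives

$$\Delta\psi\ge\gamma\sqrt H\,(\Gamma-O(\varepsilon)),\qquad \Gamma=2\sum_k\mu_kx_k^2+\sum_k\mu_k^2-3\psi^2 .$$

If $\sum\mu_k\le1$, Cauchy–Schwarz gives $\sum\mu_kx_k^2\ge\psi^2$ and $\sum\mu_k^2\ge\psi^2$, so $\Gamma\ge0$. Equality with $\psi>0$ requires that $\sum\mu_k=1$, that $\mu\propto x$, and that $x$ is constant on its support. In that case $\psi\in\{1,2^{-1/2}\}$.

Fix a small $\alpha>0$. By compactness, for large $m$, $\Gamma$ is bounded below by a positive constant whenever $\psi\in[3/4,1-\alpha]$. One step lowers $\psi$ by at most $O(\varepsilon)$, and $\Delta\log H\lesssim\gamma\sqrt H$. Hence $\psi\ge3/4$ forever, and $\psi\ge1-2\alpha$ whenever $H\ge C_\alpha H(t_*)$. By (5), $\psi=1-o(1)$ whenever $\|\theta\|\ge m^{4/3}$.

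Since $\psi\le(1+o(1))\max_kx_k$, we always have $\max_kx_k>0.74>2^{-1/2}$. One step moves $x$ by $O(\varepsilon)$, so $x_1$ remains the larger coordinate. When $\psi=1-o(1)$, it follows that $x_2=o(1)$ and $F_1=(1-o(1))H^{3/2}$.

Let $u=h_1/\|h_1\|$, and let $v$ be the normalized restriction $a_{I_1}/\|a_{I_1}\|$. Then

$$F_1=\|a_{I_1}\|\,\|h_1\|\,\langle V,vu^\top\rangle .$$

By (8), each factor is at most $(1+o(1))\sqrt H$, so each equals $(1+o(1))\sqrt H$. Using (8) again, $\theta/\sqrt H$ is within $o(1)$ of $(up^\top,vu^\top,v)$. This proves item 1.

**Step 8: proof of item 2.** Take $Z=nY^2$ before $t_*$, and $Z=H^{3/2}$ from $t_*$ on. Then $Z_0\asymp\varepsilon^2$. Before $t_*$, Steps 2 and 4 give

$$F\le\sum_kn_kY_k^2+o(Z)\le3Z .$$

The other two inequalities follow from (3), $Y\le(1+o(1))n$ and $n\le(1+o(1))\|h_1\|$. At $t_*$, the change of definition increases $Z$. Afterwards, the inequalities follow from (8) and $H'\ge H(1+\frac32\gamma\sqrt H)$. ∎

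## B Proof of Theorem 5.2

Constants may now also depend on $\lambda$ and $B$. Let $\varsigma(y)=1/(1+e^{-y})$ and $\rho=1-\eta\lambda$. Let $\pi_t$ be the fraction of positive images in batch $t$; it sums to $B/2$ over each epoch. With $\chi_t=\pi_t\varsigma(-F(\theta_t)-c_t)$, SGD reads

$$\theta_{t+1}=\rho\theta_t+\eta\chi_t\nabla F(\theta_t),\qquad c_{t+1}=\rho c_t+\eta\big(\chi_t-(1-\pi_t)\varsigma(c_t)\big).$$

**Upper bounds.** These updates give $a\ge0$, $F\ge0$ and $|c_t|\le1/\lambda$. An epoch spent in $c\ge1/2$ decreases $c$, and any epoch moves $c$ by at most $2\eta B=o(1)$. Hence $c_t\le1$.

With high probability, $\|\theta_0\|^2\le5m$. We have $\chi_tF\le1+1/\lambda$, $\theta\cdot\nabla F=3F$ and $\|\nabla F\|\le\|\theta\|^2$. As long as $\|\theta_t\|^2\le5m$, the bound on $\eta$ therefore gives

$$\|\theta_{t+1}\|^2\le\rho\|\theta_t\|^2+6\eta(1+1/\lambda).$$

By induction, $\|\theta_t\|^2\le\min(5m,\ 5m\rho^t+O(1))$.

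**Rescaling.** The sequence $\theta^t=\theta_t/(\rho^t\sqrt{m/d})$ is gradient ascent on $F$ with step sizes $\gamma_t=\eta\chi_t\rho^{t-1}\sqrt{m/d}$. Since $\gamma_t\|\theta^t\|\le\eta\|\theta_t\|/\rho\le m^{-1/2}$, Lemma 5.4 applies.

**The network does not collapse.** Put $\mathcal Z_t=(\rho^t\sqrt{m/d})^3Z_t$. Then $\mathcal Z_0\ge1$, $F(\theta_t)\le3\mathcal Z_t$, and

$$\mathcal Z_{t+1}\ge\rho^3\mathcal Z_t(1+\eta\chi_t\mathcal Z_t^{1/3}).$$

Suppose an epoch starts with $\mathcal Z\ge1/2$. Then $\mathcal Z\ge1/4$ throughout it. If $\mathcal Z$ exceeds $1$ during the epoch, it ends above $1/2$. Otherwise $\chi_t\ge\pi_t\varsigma(-4)$, and the epoch multiplies $\mathcal Z$ by at least

$$\rho^{3B}(1+\eta B\varsigma(-4)/4)\ge1,$$

provided $\lambda\le10^{-3}$. Thus $\mathcal Z_t\ge1/4$ and $\|\theta_t\|\ge1/2$ for all $t$.

For $t\ge2\log m/(\eta\lambda)$, it follows that $\|\theta^t\|\ge m^{4/3}$. Lemma 5.4 now gives item 1 of the theorem, with error $o(1)$. In particular, $F(\theta_t)=s_t^3+o(1)$.

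**Convergence of the scale and bias.** At these times, $(s_t,c_t)$ lies in a fixed compact subset of $\{s\ge1/4\}$. One epoch changes it by

$$-\eta B\big((\tfrac13\partial_s\Phi,\ \partial_c\Phi)+o(1)\big),\qquad \Phi(s,c)=\tfrac12\ell(s^3+c)+\tfrac12\ell(-c)+\tfrac\lambda2(3s^2+c^2).$$

The critical points of $\Phi$ in $\{s\ge1/4\}$ solve

$$s\,\varsigma(-s^3-c)=2\lambda,\qquad \tfrac12\varsigma(c)+\lambda c=\lambda/s .$$

In this paragraph, constants are absolute and $\lambda$ is small. The second equation defines a function $c(s)$ with $|c'(s)|\le s^{-2}$ and $c(s)=-\Lambda+O(\log\Lambda)$. Along this curve, the left side of the first equation exceeds $2\lambda$ at $s=1/4$ and tends to $0$, so a solution exists. Every solution satisfies $s^3+c=\Lambda+\log s+O(1)$, and hence $s^3=2\Lambda+O(\log\Lambda)$. At every solution, the logarithmic derivative of the left side is

$$1/s-(3s^2+c'(s))\,\varsigma(s^3+c)<0 .$$

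The critical point is therefore unique. If $\lambda_0$ is small enough, it satisfies the inequalities of item 2 strictly.

Fix $\alpha>0$. For large $m$, every epoch starting outside the $\alpha$-ball around this point lowers $\Phi$ by $\Omega_\alpha(\eta)$. The iterates thus enter the ball within $O_\alpha(1/\eta)$ steps, which is fewer than $\log m/(\eta\lambda)$.

Every later excursion also returns to the ball. It therefore lowers $\Phi$ by at most the oscillation of $\Phi$ on the $2\alpha$-ball. On the other hand, an excursion reaching a fixed distance $\alpha'>4\alpha$ lowers $\Phi$ by at least a positive amount independent of $\alpha$. Choosing $\alpha$ small excludes such excursions, and choosing $\alpha'$ small proves item 2 for all $t\ge3\log m/(\eta\lambda)$. ∎
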